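# The Worst-Case Reliability of OKRidge: No Tuning Makes Sparse Ridge Regression Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

OKRidge solves $k$-sparse ridge regression to global optimality. Its reliability has been assessed through the Normalized Squared Error (NSE) at vanishing noise. In this paper, we ask how large the NSE can become over all sparse signals and all noise levels, and how much the regularizer can help. For a Gaussian $n\times d$ design with $k/n\to\theta\in(0,1)$ and $d/k\to\infty$, we determine this worst case with its exact constant. Even if an oracle tunes the regularizer, it equals $(2-\theta)e^{\theta/(1-\theta)}V$, where $V$ is an explicit multiple of $\binom dk^{2/(n-k)}$. Another estimator attains $V$. Hence OKRidge, and best subset selection in particular, misses the minimax error by a factor exponential in $k/(n-k)$. An exponential loss remains when the oracle may also lower the sparsity level. For signals with evenly spread energy, a suitable regularizer reduces the peak to less than $2V$. The proofs reduce the nonconvex problem to three scalars in an exponential cone.

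## 1 Introduction

Sparse ridge regression combines variable selection with shrinkage. We study it in the linear model

$$y=X\beta^*+\epsilon,\qquad \|\beta^*\|_0\le k, \tag{1}$$

where $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. OKRidge [1] is a branch-and-bound method that, run to completion, returns

$$\hat\beta_{k,\lambda}\in\arg\min_{\|\beta\|_0\le k}\ \|y-X\beta\|^2+\lambda\|\beta\|^2 . \tag{2}$$

The case $\lambda=0$ is best subset selection. Our statements apply to every minimizer in (2).

Li, Wang and Liu [2] measure the reliability of OKRidge by $\mathrm{NSE}=\|\hat\beta-\beta^*\|^2/\sigma^2$. They take $\|\beta^*\|_0=k$ as the worst case, let $\sigma\to0$, and study the limit as a function of $\lambda$. Their calculation concerns a convex surrogate of (2), and small noise is indeed least favorable for convex denoisers [3].

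The exact minimizer behaves differently. If $\lambda=0$ and $\|\beta^*\|_0=k<n$, then almost surely no other $k$ columns span $X\beta^*$. The small-noise NSE is therefore that of least squares on the true support, about $k/(n-k)$. This limit does not even depend on $d$. It leaves open the following question: *how large is the worst-case NSE of OKRidge under the best tuning, and can another method do better?*

We answer this question when the sparsity is proportional to the sample size:

$$n\to\infty,\qquad k/n\to\theta\in(0,1),\qquad d/k\to\infty,\qquad \log d=O(n^{1/5}). \tag{3}$$

The relevant scale is

$$V:=\frac{(e\theta)^{-\theta/(1-\theta)}}{1-\theta}\binom dk^{2/(n-k)} . \tag{4}$$

Our main result (Theorem 5.2) can be summarized as

$$\sup_{\beta^*,\sigma}\ \inf_{\lambda\ge0}\ \mathrm{NSE}(\hat\beta_{k,\lambda})=\big((2-\theta)\,e^{\theta/(1-\theta)}+o(1)\big)V, \tag{5}$$

in the high-probability sense of Section 3.1. We complement it with three findings.

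- **The loss is avoidable.** An explicit estimator has worst-case NSE at most $(1+o(1))V$ (Theorem 5.3). At $\theta=0.9$, optimally tuned OKRidge is worse by a factor above $8900$.
- **A smaller model does not remove it.** If the oracle also chooses a sparsity level $k'\le k$, the worst case is still at least $\big((1-\theta)e^{\theta/(1-\theta)}-o(1)\big)V$ (Theorem 5.2).
- **Evenly spread signals benefit from the regularizer.** For them we find the limiting error as a function of $\sigma$ and $\lambda$ (Theorem 5.4). The choice $\lambda=k/V$ lowers the peak to $2V$. A regularizer just above $en/V$ makes OKRidge fail even without noise.

The mechanism is as follows. Wrong supports can fit the data almost perfectly, and the best ones do so with very large coefficients. The ridge term can reject them. However, one large true coefficient forces $\lambda$ to be negligible and so disables this protection.

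### 1.1 Outline

Section 2 discusses earlier work, and Section 3 collects definitions and tools. Section 4 determines how well irrelevant columns can fit a given vector. Section 5 derives the error of OKRidge from that result. Section 6 evaluates the constants, and Section 7 concludes. Limitations and all proofs appear in the appendices.

## 2 Related work

### 2.1 Normalized Squared Error

Sharp NSE formulas for convex estimators come from message passing [4] and from the Convex Gaussian Min-max Theorem [5], which is the tool of [2]. These methods do not give the error of the nonconvex problem (2), and we use no result of [2].

The closest work is that of Wu and Verdú [6]. They construct a stable decoder whenever $n/k>1$, with an upper bound of the form $C(k/n)\binom dk^{2/(n-k)}$. Our Theorem 4.1 refines their union bound on smallest singular values.

### 2.2 Minimax Risk and Shrinkage

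Verzelen [7] shows that the minimax risk grows like $\exp(Ck\log(d/k)/n)$ when $k\log(d/k)\gg n$, with unspecified constants in the exponent. Guo et al. [8] obtain the sharp constant when $k\log(d/k)=o(n)$. To our knowledge, neither (5) nor the resulting gap to the minimax error has appeared before.

Shrinkage is known to improve subset selection at low signal-to-noise ratio [9, 10]. The effect found here occurs at a signal-to-noise ratio of order $V\to\infty$.

### 2.3 Second Moment Methods

All-or-nothing transitions for binary coefficients were established by conditional second moment arguments [11, 12]. Sparse approximation by random dictionaries was studied with the replica method in [13].

Combining a weak second moment bound with concentration is an idea of Frieze [14]. Ordinary Gaussian concentration is too coarse for the small residuals considered here. We instead concentrate the *number of additional columns* needed to reach a prescribed fit.

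## 3 Preliminary

### 3.1 Worst-Case NSE

We assume (3) throughout and write

$$a=1-\theta,\qquad h=n-k,\qquad \rho=k/d .$$

"W.h.p." means with probability tending to one. Constants $c,C>0$ may change from line to line and depend only on fixed parameters. The worst-case NSE of an estimator $\tilde\beta$, in units of $V$, is

$$\mathcal R(\tilde\beta):=\inf\Big\{t:\ \sup_{\|\beta^*\|_0\le k,\ \sigma>0}\mathbb P\big(\mathrm{NSE}(\tilde\beta)>tV\big)\to0\Big\}.$$

### 3.2 Gaussian Tools

Let $G$ be an $N\times j$ standard Gaussian matrix with $j\le N$.

**(F1)** [15] With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt j+t$ of $\sqrt N$.

**(F2)** [16, Lemma 3.3] With $i=N-j+1$,

$$\mathbb P\big(s_{\min}(G)^2\le nt\big)\le\frac{\Gamma((j+i)/2)}{\Gamma(j/2)\,i!}\,(2nt)^{i/2}.$$

For $j=1$ this follows from the $\chi^2$ density. The bound is at most $(Ct)^{i/2}$ if $N\le n$ and $i\ge cn$. If $i=h$ and $j/n\to\theta$, Stirling's formula turns it into

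$$t^{h/2}\exp\big(\tfrac n2(a-\theta\log\theta-2a\log a)+o(n)\big).$$

**(F3)** Let $j<N$, and let $\beta$ be the least squares coefficient of a fixed $z\ne0$ on $G$. Then

$$\frac{\|z-G\beta\|^2}{\|z\|^2}\sim\mathrm{Beta}\Big(\frac{N-j}2,\frac j2\Big),\qquad \frac{\|G\beta\|^2}{\|\beta\|^2}\sim\chi^2_{N-j+1}.$$

The first ratio is independent of the pair formed by the second ratio and $G^\top G$. This follows from the polar decomposition of $G$ and the inverse Wishart law [17, Section 3.2].

**(F4)** (Brascamp–Lieb inequality [18, 19].) Let $\Pi_i$ be orthogonal projections and $c_i\ge0$, with $\sum_i c_i\Pi_i=I$. Under the standard Gaussian measure, every $f\ge0$ satisfies

$$\sum_ic_i\,\mathrm{Ent}\big(\mathbb E[f\mid\Pi_i]\big)\le\mathrm{Ent}(f),$$

where $\mathrm{Ent}(f)=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. The same holds if $\sum_i c_i\Pi_i\preceq I$, since we can add projections and entropies are nonnegative.

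### 3.3 Basic Concept

**The cone.** For $p\ge0$ and $b>0$, define

$$\Psi(p,b):=ab\exp\Big(\frac{p/b-1}{a}\Big).$$

Set $\Psi(0,0)=0$, and $\Psi(p,0)=\infty$ for $p>0$. The set $\mathcal K=\{(r,p,b):p,b\ge0,\ r\ge\Psi(p,b)\}$ is a closed cone. The function $\Psi$ increases in $p$, decreases in $b$ on $(0,p/a]$, and satisfies $p+b\le C\Psi(p,b)$. Moreover,

$$\Psi(p,b)\ge q_0\,p,\qquad q_0:=e^{-\theta/a},\qquad\text{with equality if and only if } b=p/a. \tag{6}$$

**Counting.** We have $V\asymp\rho^{-2k/h}$ and

$$\tfrac2n\log\tbinom dk-\tfrac hn\log V=a\log a+\theta+\theta\log\theta+o(1). \tag{7}$$

Put $\kappa_m=2m\log(1/\rho)/h$. If $\kappa_m=O(1)$ and $d'=d-O(n)$, then $m=o(n)$ and

$$\tbinom{d'}{k-m}=\tbinom dk\,e^{-\kappa_mh/2+o(n)}. \tag{8}$$

Thus replacing $(n,k,d)$ by $(n-m,k-m,d')$ multiplies $V$ by $e^{-\kappa_m+o(1)}$. If $\kappa_m\to0$, replacing it by $(n,k-m,d')$ multiplies $V$ by $1+o(1)$.

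For fixed $c>0$, only $e^{o(n)}$ sets of size $k$ differ from a given one in at most $\rho^ck$ elements. This follows by summing $\binom kj\binom dj$ over $j\le\rho^ck$.

**Definition 3.1 (Balanced vector).** A nonzero $u$ supported on a set $S$ of size $k$ is *$L$-balanced* if every nonempty $J\subseteq S$ satisfies

$$s^4/L\le\|u_J\|^2/\|u\|^2\le Ls\log(e/s),\qquad s=|J|/k.$$

Vectors with equal nonzero magnitudes are balanced. A Gaussian vector, and hence a uniform direction, is $L$-balanced w.h.p. for an absolute $L$. Indeed, there are at most $(e/s)^j$ sets of size $j=sk$, while

$$\mathbb P(\chi_j^2\le js^3e^{-5})\le(s^3e^{-4})^{j/2},\qquad \mathbb P\big(\chi_j^2\ge Cj\log(e/s)\big)\le(s/e)^{2j}.$$

## 4 Tight Bounds for Sparse Fits

In this section, the columns are independent of the vector being fitted. We show that $\Psi$ gives the exact trade-off between the residual and the coefficient norm. The lower bound allows $m$ of the $k$ variables to be spent on moving the target within a subspace.

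**Theorem 4.1.** *Let $G$ be standard Gaussian with $n$ rows and between $k$ and $d$ columns. For each $m$, let $\mathcal E_m$ be a family of at most $\binom{2n}m$ subspaces of dimension $m+1$, independent of $G$. Fix $M,\eta>0$. W.h.p., the following holds for all $m$ with $\kappa_m\le M$, all $z\in E\in\mathcal E_m$, and all $(k-m)$-sparse $\beta$. If $r:=\frac Vn\|z-G\beta\|^2\le M$, then*

$$\operatorname{dist}\Big(\big(e^{-\kappa_m}r,\ \|z\|^2/n,\ \|\beta\|^2\big),\ \mathcal K\Big)\le\eta .$$

The proof is in Appendix B. For the converse, our second moment bound gives a good fit only with probability $e^{-o(n)}$. The next lemma repairs this at the cost of a few columns.

**Lemma 4.2.** *Let $u_1,\dots,u_{2n}\in\mathbb R^n$ be unit vectors with $\sum_i u_iu_i^\top\succeq c_0I$, where $c_0>0$. Let $G$ be a standard Gaussian matrix with $n$ rows, and let $\mathcal A$ be a closed set with $\mathbb P(G\in\mathcal A)\ge e^{-D}$. Let $\Phi(G)$ be the least $|J|$ such that $G+\sum_{i\in J}u_iv_i^\top\in\mathcal A$ for some vectors $v_i$. Then $\mathbb E\Phi\le\sqrt{nD/c_0}$.*

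**Theorem 4.3.** *Let $G$ be $n\times d$ standard Gaussian, and let $z$ be independent of $G$ with $\|z\|^2=n$. Fix $x\ge a$ and $\eta>0$. W.h.p., some $k$-sparse $\beta$ satisfies*

$$\tfrac Vn\|z-G\beta\|^2\le\Psi(1,1/x)+\eta,\qquad\|\beta\|^2\le1/x+\eta .$$

The proofs are in Appendices C and D. Taking $m=0$ and $x=a$, the two theorems show that the best $k$-term approximation of $z$ has relative squared error $(q_0+o(1))/V$. Its coefficient vector has squared norm $1/a+o(1)$.

## 5 The Worst-Case Error Analysis for OKRidge

### 5.1 From Regression to the Cone

Fix a set $S\supseteq\operatorname{supp}\beta^*$ of size $k$. For a candidate $\beta$, define

$$r=\tfrac Vn\|y-X\beta\|^2,\qquad p=\|(\beta-\beta^*)_S\|^2,\qquad b=\|\beta_{S^c}\|^2 .$$

Its squared error is $p+b$. With $\ell=\lambda V/n$, problem (2) minimizes $r+\ell\|\beta\|^2$.

**Lemma 5.1.** *Let $\beta^*$ be any deterministic sequence of $k$-sparse vectors, and let $V\sigma^2\to\nu\in[0,\infty)$. Fix $M,\eta,c>0$. W.h.p., the following hold for all $T$ with $|T|\le k$ and all $\beta$ supported in $T$, where $m=|T\cap S|$.*

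1. *We have $p+b\le C\rho^{-2|T\setminus S|/(n-|T|)}\,r/V$. In particular, $p+b\le Ce^{-\kappa_m}r$ if $|T|=k$.*
2. *If $|T|=k$, $\kappa_m\le M$ and $r\le M$, then $(e^{-\kappa_m}r,p,b)$ is within $\eta$ of $\mathcal K$.*
3. *If $|T|=k$ and $k-m\le\rho^ck$, then $r\ge a\nu-\eta$.*
4. *The least squares fit on $S$ has $|r-a\nu|\le\eta$ and $p\le\eta$.*

The proof is in Appendix E.

### 5.2 Worst-Case Error

**Theorem 5.2.**

*(a) Best subset selection satisfies $\mathcal R(\hat\beta_{k,0})\le(2-\theta)e^{\theta/(1-\theta)}$.*

*(b) For every $\eta>0$, there are deterministic $\beta^*$ and $\sigma$, with $\|\beta^*\|_0=k$, such that w.h.p.*

$$\inf_{\lambda\ge0}\mathrm{NSE}(\hat\beta_{k,\lambda})\ge\big((2-\theta)e^{\theta/(1-\theta)}-\eta\big)V .$$

*(c) For the same $\beta^*$ and $\sigma$, w.h.p.*

$$\inf_{k'\le k,\ \lambda\ge0}\mathrm{NSE}(\hat\beta_{k',\lambda})\ge\big((1-\theta)e^{\theta/(1-\theta)}-\eta\big)V .$$

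The proof is in Appendix F. Parts (a) and (b) give (5). The infima are taken after seeing both the data and $\beta^*$. Hence (c) covers cross-validation, information criteria and every $\ell_0$ penalty over models of size at most $k$.

We next construct a benchmark that uses $\sigma$. It combines pairwise comparisons, in the spirit of [20], with Jung's theorem [21]: a Euclidean set of diameter $t$ lies in a ball of radius $t/\sqrt2$.

Fix $\xi>0$. For $|T|=k$, let $\beta^T$ be the least squares fit on $T$.

- Call $T$ *plausible* if $\|y-X\beta^T\|^2\le(1+\xi)an\sigma^2$.
- Call a plausible $T$ *stable* if $\|\beta^{T'}-\beta^T\|^2\le(2+3\xi)V\sigma^2$ for every plausible $T'$ with $\|\beta^{T'}_{T'\setminus T}\|\le\|\beta^T_{T\setminus T'}\|$.
- Let $\tilde\beta_\xi$ be the center of the smallest ball containing the fits of all stable sets, or $0$ if there is none.

**Theorem 5.3.** *For every $\xi>0$, $\mathcal R(\tilde\beta_\xi)\le1+2\xi$.*

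The proof is in Appendix G. Both constants in Theorem 5.2 exceed $1$ for every $\theta\in(0,1)$. Therefore no tuning of OKRidge is asymptotically minimax, and its loss is not bounded by any universal constant.

### 5.3 The Effect of the Regularizer

The signal in Theorem 5.2 has one dominant coefficient. Without such a coefficient, the regularizer is very effective.

**Theorem 5.4.** *Let $\beta^*$ be an $L$-balanced unit vector with $k$ nonzero entries, where $L$ is fixed. Suppose $V\sigma^2\to\nu\in[0,\infty)$ and $\lambda V/n\to\ell\in[0,\infty)$. Let $x\ge a$ solve $(x-a)e^{(x-1)/a}=\ell$, and put $\nu_\ell=e^{(x-1)/a}(1+a-x)/a$. Then*

$$\|\hat\beta_{k,\lambda}-\beta^*\|^2\xrightarrow{P}\begin{cases}0,&\nu<\nu_\ell,\\ 1+1/x,&\nu>\nu_\ell.\end{cases}$$

The proof is in Appendix H.

**Remark 5.5.** We have $\nu_\ell>0$ exactly when $\ell<e$. For $\ell>e$, OKRidge is worse than the zero estimator even at $\sigma=0$. For $\ell<e$, the limit of $\mathrm{NSE}/V$, viewed as a function of $\nu>0$, has supremum

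$$\Delta(\ell)=\frac{1+1/x}{\nu_\ell}=\frac{a(1+x)\,e^{(1-x)/a}}{x(1+a-x)} .$$

In particular, $\Delta(0)=(2-\theta)e^{\theta/(1-\theta)}$ and $\Delta(\theta)=2$. Differentiation shows that the minimum is below $2$ and is attained at the root $x>1$ of $x^3-\theta x=(1-\theta)(2-\theta)$.

**Remark 5.6.** The theorems hold along every sequence satisfying (3). A diagonal argument therefore transfers them to the proportional setting of [2]. Given $\theta$ and $\eta$, there is $\rho_0>0$ such that, for every fixed $k/d\le\rho_0$ and all large $d$, the conclusions hold up to error $\eta$ with probability at least $1-\eta$.

## 6 Numerical Values

The table evaluates the formulas above in units of $V$. It is not a simulation.

| | $\theta=0.5$ | $\theta=0.8$ | $\theta=0.9$ |
|---|---|---|---|
| Worst case, oracle $\lambda$ (exact) | 4.08 | 65.5 | 8913 |
| Worst case, oracle $\lambda$ and $k'\le k$ (lower bound) | 1.36 | 10.9 | 810 |
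| Peak on balanced signals, best $\ell$ (exact) | 1.953 | 1.991 | 1.998 |
| Worst case of the benchmark, $\xi\downarrow0$ (upper bound) | 1 | 1 | 1 |

## 7 Conclusion

We determined the worst-case NSE of exact sparse ridge regression when the sparsity is proportional to the sample size. The small-noise limit does not reveal it. Under the best tuning it equals $(2-\theta)e^{\theta/(1-\theta)}V$, while $V$ is achievable. A small ridge term removes all but a factor of two of this gap on balanced signals, and none of it in the worst case.

# Appendix

## A Limitation and Impact

**Limitation.** The design is Gaussian, and the constants are exact only as $k/d\to0$. The guarantees hold with high probability rather than in expectation. We do not claim that the constant in Theorem 5.2(c) is sharp. The estimator $\tilde\beta_\xi$ takes exponential time and serves only as a benchmark.

**Impact.** A certificate of optimality for (2) does not imply near-optimal estimation when $k$ is a large fraction of $n$. In that regime, a very small change in $\lambda$ can change the error by orders of magnitude.

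## B Proof of Theorem 4.1

Condition on the families $\mathcal E_m$. Consider a triple $(m,E,T)$ with $\kappa_m\le M$, $E\in\mathcal E_m$ and $|T|=j=k-m$. The matrix $A=\Pi_{E^\perp}G_T$ is standard Gaussian of size $(j+h-1)\times j$. Let $u_0$ be its least right singular vector. By (8), the number of triples with a given $m$ is at most $\binom dk e^{-\kappa_mh/2+o(n)}\le C^nV^{h/2}$.

**Step 1: only one singular value is very small.** By (F1) and a union bound, w.h.p.

$$\|G_T\|^2\le Cn\log(1/\rho)\quad\text{for all }|T|\le k. \tag{9}$$

The orthonormal pairs in $\mathbb R^j$ have a net of mesh $\zeta=V^{-1/3}/\sqrt{\log(1/\rho)}$ and size $(C/\zeta)^{2j}$, consisting of orthonormal pairs. Suppose (9) holds and the second smallest singular value of $A$ is below $\sqrt nV^{-1/3}$. Then both vectors of some pair in the net have images of norm at most $C\sqrt nV^{-1/3}$.

For a fixed pair, this has probability at most $(CV^{-1/3})^{2(j+h-1)}$. Summing over pairs and triples gives $(C\log(1/\rho))^nV^{-h/6+2/3}\to0$. So w.h.p. every second smallest singular value is at least $\sqrt nV^{-1/3}$.

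**Step 2: the smallest singular value.** Fix $\xi\in(0,1/4)$, and put $x_0=\|\Pi_EG_Tu_0\|^2/n$. The matrix $\Pi_EG_T$ is independent of $A$, so $nx_0\sim\chi^2_{m+1}$ independently of $A$. Chernoff's bound gives

$$\mathbb P(x_0\ge x)\le e^{-(1-\xi/2)nx/2+o(n)}.$$

For $x\in\{0,\xi,2\xi,\dots\}$, let $r_x=ae^{\kappa_m}\exp\big(((1-\xi)x-1-\xi)/a\big)$. By (F2) and (7), the expected number of triples with a given $m$, $x_0\ge x$ and $s_{\min}(A)^2\le nr_x/V$ is at most

$$e^{\frac n2(1-a\log a+o(1))}\,(e^{-\kappa_m}r_x)^{h/2}\,e^{-(1-\xi/2)nx/2}=\exp\Big(-\tfrac n2\big(\xi+\tfrac{\xi x}2-o(1)(1+x)\big)\Big).$$

The sum over $m$ and $x$ tends to zero. Hence, w.h.p., all triples satisfy

$$\tfrac Vn\,s_{\min}(A)^2\ge ae^{\kappa_m}\exp\big(((1-\xi)x_0-1-2\xi)/a\big). \tag{10}$$

**Step 3: general coefficients.** Let $\beta$ be supported in $T$, with $r\le M$. Put $b=\|\beta\|^2$ and $p'=\|\Pi_EG\beta\|^2/n$. Since $z\in E$,

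$$\big|\sqrt{p'}-\|z\|/\sqrt n\big|\le\sqrt{M/V},\qquad\|A\beta_T\|^2\le nr/V .$$

If $b\le MV^{-1/6}$, then (9) gives $p'=o(1)$. The point in the theorem is then within $o(1)$ of $(e^{-\kappa_m}r,0,0)\in\mathcal K$.

Otherwise $u=\beta_T/\sqrt b$ satisfies $\|Au\|^2\le nV^{-5/6}$. By Step 1, its component orthogonal to $u_0$ has squared norm at most $V^{-1/6}$. By (9), $\sqrt{x_0}\ge\sqrt{p'/b}-o(1)$. Thus $(1-\xi)x_0\ge(1-2\xi)p'/b-\xi$ for large $n$, and (10) yields

$$e^{-\kappa_m}r\ge e^{-3\xi/a}\,\Psi\big((1-2\xi)p',b\big).$$

In particular, $p'+b\le CM$. The distance to $\mathcal K$ is therefore at most $C\xi+o(1)$. Choosing $\xi$ small completes the proof. ∎

## C Proof of Lemma 4.2

The $u_i$ span $\mathbb R^n$, so $\Phi\le n$. The sets $\{\Phi\le j\}$ are $\sigma$-compact, so $\Phi$ is measurable.

Let $\Pi_iG=(I-u_iu_i^\top)G$. Then $\sum_i\Pi_i\preceq(2n-c_0)I$. Write $\mathrm{Ent}_i$ for the entropy conditional on $\Pi_iG$. Combining $\mathrm{Ent}(f)=\mathrm{Ent}(\mathbb E[f\mid\Pi_i])+\mathbb E\,\mathrm{Ent}_i(f)$ with (F4), we obtain

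$$c_0\,\mathrm{Ent}(f)\le\sum_{i=1}^{2n}\mathbb E\,\mathrm{Ent}_i(f).$$

Matrices with the same $\Pi_iG$ differ by some $u_iv^\top$, so their values of $\Phi$ differ by at most $1$. The entropy form of Hoeffding's lemma [22, Chapter 6] gives $\mathrm{Ent}_i(e^{s\Phi})\le\frac{s^2}8\mathbb E[e^{s\Phi}\mid\Pi_i]$ for all real $s$. Hence

$$\mathrm{Ent}(e^{s\Phi})\le\frac{ns^2}{4c_0}\,\mathbb Ee^{s\Phi}.$$

Herbst's argument [22] now gives $\mathbb P(\Phi\le\mathbb E\Phi-t)\le e^{-c_0t^2/n}$. Take $t=\mathbb E\Phi$ and use $\mathbb P(\Phi=0)\ge e^{-D}$. ∎

## D Proof of Theorem 4.3

Condition on $z$, fix $\xi>0$, and set

$$\tau=\frac{(1+\xi)\Psi(1,1/x)}V,\qquad m=\Big\lceil\frac n{\log^2(1/\rho)}\Big\rceil,\qquad k'=k-m,\qquad N=n-k'.$$

Note that $\kappa_m\to0$. Split $G=[W,G']$, where $W$ has $2n$ columns and $G'$ has $d'=d-2n$ columns. Steps 1–4 use only $G'$.

**Step 1: the first moment.** For a set $T$ of $k'$ columns, let $\beta^T$ be the least squares coefficient of $z$, and define

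$$A_T=\big\{\|z-G_T\beta^T\|^2\le n\tau,\ \ \|G_T\beta^T\|^2\ge nx\|\beta^T\|^2\big\}.$$

On $A_T$ we have $\|\beta^T\|^2\le1/x$. Let $F_j$ be the distribution function of $\mathrm{Beta}(N/2,j/2)$, and let $Q(t)=\mathbb P(\chi^2_{N+1}\ge t)$. By (F3), $\pi:=\mathbb P(A_T)=F_{k'}(\tau)Q(nx)$.

Stirling's formula, $m\log V=o(n)$ and $x\ge a$ give

$$F_{k'}(\tau)=\tau^{h/2}e^{-\frac n2(a\log a+\theta\log\theta)+o(n)},\qquad Q(nx)=e^{-\frac n2(x-a-a\log(x/a))+o(n)}.$$

By (7) and (8),

$$\tfrac2n\log\Big(\tbinom{d'}{k'}\pi\Big)\to1-x+a\log\frac{(1+\xi)\,x\,\Psi(1,1/x)}a=a\log(1+\xi)>0. \tag{11}$$

**Step 2: truncation.** For $U\subsetneq T$, put $s=|U|/k'$ and $\varphi_U=\operatorname{dist}^2(z,\operatorname{span}G_U)/n$. Define $\psi(s)=s\log(e/s)$ for $s\le1/2$, with $\psi(0)=0$, and $\psi(s)=\log(e/(1-s))$ for $s>1/2$. We claim that, conditionally on $A_T$, w.h.p.

$$\log(1/\varphi_U)\le C\psi(s)\quad\text{for all }U\subsetneq T. \tag{12}$$

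By (F3), conditioning on $A_T$ raises the probability of an event about $G_T^\top G_T$ by a factor of at most $1/Q(nx)\le e^{Cn}$. So (F1) and (F2), with suitable constants, place the singular values of $G_T$ in $[c\sqrt n,C\sqrt n]$ conditionally w.h.p. Then $\|\beta^T\|\ge c$ and $\|G_T^\top z\|\le Cn$.

The event $A_T$ is invariant under right multiplication of $G_T$ by orthogonal matrices. Hence $\beta^T$ and $G_T^\top z$ have uniform directions given $A_T$, and both are balanced w.h.p. It follows that

$$\varphi_U\ge c\|\beta^T_{T\setminus U}\|^2\ge c(1-s)^4,\qquad1-\varphi_U\le\frac{C\|G_U^\top z\|^2}{n^2}\le Cs\log(e/s).$$

These two bounds imply (12). Let $A_T'$ be the intersection of $A_T$ with (12), and let $Z=\sum_T\mathbf 1_{A_T'}$. By (11), $\mathbb EZ=(1-o(1))\binom{d'}{k'}\pi\ge e^{cn}$.

**Step 3: pairs of supports.** Let $T\ne T'$ and $U=T\cap T'$. Given $G_U$, the events $A_T$ and $A_{T'}$ are independent.

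Project out $G_U$. The target now has squared norm $n\varphi_U$, while the residual and the coefficient $\beta^T_{T\setminus U}$ are unchanged. Applying (F3) to the projected problem gives

$$\mathbb P(A_T\mid G_U)\le F_{k'-|U|}(\tau/\varphi_U)\;Q\big(nx(\varphi_U-\tau)\big).$$

We use three elementary facts:

- $F_j\le F_{k'}$ for $j\le k'$.
- $F_{k'}(t)/t^{N/2}$ is nonincreasing in $t$.
- $Q(t-t')\le e^{t'/2}Q(t)$ for $t'\ge0$, because the hazard rate of $\chi^2_{N+1}$ is at most $1/2$.

They give $\mathbb P(A_T\mid G_U)\le\pi\,\varphi_U^{-N/2}e^{nx(1-\varphi_U+\tau)/2}$. With (12),

$$\mathbb P(A_T'\cap A_{T'}')\le\pi^2e^{Cn(\psi(s)+\tau)} .$$

**Step 4: the second moment.** The fraction of sets $T'$ with $|T\cap T'|=sk'$ is at most $(2e\rho/s)^{sk'}$. Also $\tau\le\rho^c$. Apart from the common factor $(1+o(1))e^{Cn\tau}$, the contributions to $\mathbb EZ^2/(\mathbb EZ)^2$ are as follows.

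- Each $s\le1/2$ contributes at most $\exp\big(k's[\log(2\rho)+C_1\log(e/s)]\big)$. Maximizing over $s$ bounds this by $\exp\big(C_1k'(2\rho)^{1/C_1}\big)$.
- Each $s\in(1/2,1-\rho^c]$ contributes at most $(4e\rho)^{k'/2}(e\rho^{-c})^{Cn}$. This is at most $1$ if $c$ is small enough.
- The remaining $e^{o(n)}$ sets, including $T'=T$, contribute at most $e^{o(n)}/\mathbb EZ=o(1)$.

By Cauchy–Schwarz, $\mathbb P(Z>0)\ge e^{-D}$ with $D=Cn\rho^c+C\log n$. By (3), $nD=o(m^2)$.

**Step 5: high probability.** Let $\mathcal A$ be the closed set of matrices $H$ for which some $k'$-sparse $\beta$ has $\|\beta\|^2\le1/x$ and $\|z-H\beta\|^2\le n\tau$. Step 4 gives $\mathbb P(G'\in\mathcal A)\ge e^{-D}$.

By (F1), w.h.p. the normalized columns of $W$ satisfy the hypothesis of Lemma 4.2 with an absolute $c_0$. Given such a $W$, we have $\mathbb E\Phi(G')=o(m)$, so $\Phi(G')\le m$ w.h.p. Thus there are a set $J$ of $m$ columns of $W$, a vector $w\in\mathbb R^J$ and a $k'$-sparse $\beta$ with

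$$\|z-W_Jw-G'\beta\|^2\le n\tau,\qquad\|\beta\|^2\le1/x .$$

The vector $(w,\beta)$ is $k$-sparse and has the required residual.

**Step 6: the added coefficients are small.** There are only $e^{o(n)}$ sets $J$. By (F1), w.h.p. $\|z-W_Jw\|^2=(1+o(1))\,n(1+\|w\|^2)$ uniformly in $J$ and $w$.

Apply Theorem 4.1 to $G'$ and the subspaces $\operatorname{span}(z,W_J)$. It places $(V\tau,\ 1+\|w\|^2,\ \|\beta\|^2)$ within $o_P(1)$ of $\mathcal K$. For $p\ge1$ and $b\le1/x$,

$$\Psi(p,b)\ge\Psi(p,1/x)\ge e^{p-1}\Psi(1,1/x).$$

Since $\mathcal K$ is closed and the points are bounded, $\|w\|^2\le\log(1+\xi)+o_P(1)$. Taking $\xi$ small proves the theorem. ∎

## E Proof of Lemma 5.1

Let $U=T\cap S$ and $v_U=\sigma^2+\|\beta^*_{S\setminus U}\|^2$. Write

$$\epsilon+X_{S\setminus U}\beta^*_{S\setminus U}=\sqrt{v_U}\,g_U,$$

where $g_U$ is standard Gaussian and independent of $(X_U,X_{S^c})$. If $v_U=0$, take an independent Gaussian vector.

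**Part 1.** We have $y-X\beta=X_T(\beta^*-\beta)_T+\sqrt{v_U}\,g_U$. Therefore

$$\|y-X\beta\|^2\ge s_{\min}([X_T,g_U])^2\,(p+b).$$

For given $|T|$ and $j=|T\setminus S|$, there are at most $2^k\binom dj\le C^n\rho^{-j}$ sets $T$. Apply (F2) with $i=n-|T|$ and $t=c\rho^{2j/i}$, where $c$ is small, and take a union bound. For $|T|=k$, use $V\asymp\rho^{-2k/h}$.

**Part 2.** The vector $z=y-X_S\beta_S$ lies in $\operatorname{span}(X_U,g_U)$, which is independent of $X_{S^c}$. There are $e^{o(n)}$ relevant sets $U$, all of size $o(n)$. Hence (F1) gives $\|z\|^2/n=(1+o(1))(p+\sigma^2)$ uniformly. Here $\sigma^2\to0$, and $p$ is bounded by Part 1. Apply Theorem 4.1 to $X_{S^c}$.

**Part 3.** The least residual on $T$ is distributed as $v_U\chi_h^2$, with $v_U\ge\sigma^2$. There are $e^{o(n)}$ such sets $T$, so a union bound applies.

**Part 4.** The residual is distributed as $\sigma^2\chi^2_h$, and the squared error as $\sigma^2\chi^2_k/\chi^2_{h+1}$. ∎

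**Passing to limits.** The remaining proofs use countably many w.h.p. events, indexed by rational parameters. Every subsequence has a further subsequence along which, almost surely, each of these events eventually holds. It therefore suffices to argue deterministically about limit points.

Consider candidates with bounded $r$, supported in sets $T$ of size $k$. A limit point $(r,p,b,\kappa)$ of $(r,p,b,\kappa_m)$ satisfies one of two alternatives.

- **(I)** $\kappa<\infty$. Then $m=o(k)$ and $r\ge e^\kappa\Psi(p,b)$.
- **(II)** $\kappa=\infty$. Then $p=b=0$. If also $\|\beta^*_J\|^2\ge(|J|/k)^4/L$ for all $J\subseteq S$, then $r\ge a\nu$.

To see the last claim, note that $p\to0$ forces $m/k\to1$, so eventually $e^{-\kappa_m}\le\rho^\theta$. Part 1 then gives $(1-m/k)^4\le C\rho^\theta$, and Part 3 applies.

## F Proof of Theorem 5.2

**Part (a).** The estimator is scale equivariant, so assume $\sigma^2=1/V$. Then $\mathrm{NSE}=V(p+b)$. Take any deterministic sequence of signals and a limit point for $\hat\beta_{k,0}$. Comparison with least squares on $S$ gives $r\le a$. In case (II) the error vanishes, so assume (I).

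Fix a rational $\kappa'>\kappa$, and choose a deterministic $m'$ with $\kappa_{m'}\to\kappa'$. Let $U'\subseteq S$ index the $m'$ largest entries of $\beta^*$ in absolute value. Eventually $m'\ge m$, so $v_{U'}\le p+o(1)$.

After projecting out $X_{U'}$, the response has squared norm $v_{U'}\chi^2_{n-m'}$ and is independent of $X_{S^c}$. Apply Theorem 4.3 with dimensions $(n-m',k-m',d-k)$ and $x=a$. By (8), this gives a $k$-sparse competitor with scaled residual at most $(e^{\kappa'}q_0+o(1))v_{U'}$. Optimality and $\kappa'\downarrow\kappa$ imply

$$e^\kappa\Psi(p,b)\le r\le e^\kappa q_0\,p .$$

By (6), $b=p/a$ and $q_0p\le r\le a$. Consequently

$$p+b\le(1+a)/q_0=(2-\theta)e^{\theta/(1-\theta)} .$$

**The signal for (b) and (c).** Take $S=\{1,\dots,k\}$ and

$$\beta^*=k^{-1/2}\mathbf 1_S+n\,e_1,\qquad\sigma^2=\nu/V,\qquad\nu>q_0/a .$$

Write $B=\beta_1^*$. Fix a rational $t$ and a deterministic $k''\le k$ such that $k''/n$ has a positive limit. Apply Theorem 4.3 to $y-(B+t)X_1$ and $X_{S^c}$, with sparsity $k''-1$ and $x=a$.

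This gives a $k''$-sparse competitor. Its first entry is $B+t$, its other entries have bounded norm, and its scaled residual $r_t$ satisfies

$$r_t\le CV\rho^{2k''/(n-k'')},\qquad\text{and}\qquad r_t\le q_0(1+t^2)+o(1)\ \text{ if }\kappa_{k-k''}\to0 . \tag{13}$$

Let $\hat\beta=\hat\beta_{k',\lambda}$, where $k'\ge k''$ and $\lambda$ may depend arbitrarily on the data. Put $w_1=\hat\beta_1-B$ and $\ell=\lambda V/n$. Subtracting $\ell B^2$ from both objective values gives

$$r(\hat\beta)+2\ell Bw_1\le r_t+2\ell Bt+C\ell . \tag{14}$$

If $\|\hat\beta-\beta^*\|\le K$ for a fixed integer $K$, take $t=-K-1$. Since $B\to\infty$, eventually

$$r(\hat\beta)+\ell B\le r_{-K-1}. \tag{15}$$

**Part (b).** Let $k'=k''=k$, and consider a subsequence with bounded error. By (13) and (15), both $r(\hat\beta)$ and $\ell B$ are bounded. In particular, $\ell\to0$. Pass to a limit point at which $w_1\to\omega$. Letting the rational $t$ tend to $\omega$ in (14) gives

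$$r\le q_0(1+\omega^2).$$

In case (II), we would have $\omega=0$ and $r\ge a\nu>q_0$, which is impossible. In case (I), $\hat\beta$ misses all but $o(k)$ entries of $S$, so $p\ge1+\omega^2$. Then

$$q_0\,p\le\Psi(p,b)\le r\le q_0(1+\omega^2)\le q_0\,p .$$

By (6), $b=p/a$, and so $p+b\ge1+1/a$. Hence, w.h.p. and simultaneously for all $\lambda$,

$$\mathrm{NSE}\ge\big(1+1/a-o(1)\big)V/\nu .$$

Taking $\nu$ close to $q_0/a$ proves (b).

**Part (c).** Suppose that $\|\hat\beta_{k',\lambda}-\beta^*\|^2\le1-\eta'$ along a subsequence, for some $\eta'>0$. Let $T$ be a set of size $k'$ containing the support. The squared error is at least $(k-m)/k$, so $m\ge\eta'k$.

Pass to a limit $k'/n\to\theta'$. Choose a rational $\theta''\in(0,\theta')$ with

$$\frac{\theta''}{1-\theta''}>\frac{\theta'-\eta'\theta}{1-\theta'},$$

and take $k''=\lfloor\theta''n\rfloor$. By Lemma 5.1(1), (15) and (13), there is a rational $c>0$ such that eventually

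$$\|\hat\beta-\beta^*\|^2\le C\rho^{\frac{2k''}{n-k''}-\frac{2(k'-m)}{n-k'}}\le\rho^c .$$

Hence $w_1\to0$ and $k'\ge m\ge k-\lfloor\rho^ck\rfloor$.

Now take $k''=k-\lfloor\rho^ck\rfloor$ instead, so that $\kappa_{k-k''}\to0$. Inequality (15) gives $\ell B=O(1)$, and (14) with $t=0$ gives $r(\hat\beta)\le q_0+o(1)$. But Lemma 5.1(3), applied after enlarging $T$ to size $k$, gives $r(\hat\beta)\ge a\nu-o(1)$. This contradicts $a\nu>q_0$.

So w.h.p. every tuning has $\mathrm{NSE}\ge(1-o(1))V/\nu$. Taking $\nu$ close to $q_0/a$ proves (c), because $a/q_0=(1-\theta)e^{\theta/(1-\theta)}$. ∎

## G Proof of Theorem 5.3

Rescale so that $\sigma^2=1/V$. For two stable sets, the norm comparison in the definition holds in at least one direction. Their fits are therefore within squared distance $2+3\xi$. By Jung's theorem, $\tilde\beta_\xi$ is within squared distance $1+3\xi/2$ of each stable fit.

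By Lemma 5.1(4), $S$ is plausible w.h.p. and $\|\beta^S-\beta^*\|\to0$. It remains to show that $S$ is stable.

Let $T$ be plausible with $\|\beta^T_{T\setminus S}\|\le\|\beta^S_{S\setminus T}\|$. Since $\|\beta^S_{S\setminus T}\|\le\|\beta^*_{S\setminus T}\|+o(1)$, every limit point for $\beta^T$ satisfies $b\le p$. In both cases (I) and (II), it also satisfies $\Psi(p,b)\le a(1+\xi)$.

If $b=0$, then $p=0$. Otherwise put $x=p/b\ge1$. The function $(1+x)e^{(1-x)/a}$ decreases on $[1,\infty)$, so

$$p+b=(1+x)\,e^{(1-x)/a}\,\frac{\Psi(p,b)}a\le2(1+\xi)<2+3\xi .$$

Thus $S$ is stable w.h.p., and $\mathrm{NSE}(\tilde\beta_\xi)\le(1+3\xi/2+o(1))V$. ∎

## H Proof of Theorem 5.4

The function $b\mapsto\Psi(1,b)+\ell b$ is strictly convex, with derivative $(a-1/b)e^{(1/b-1)/a}+\ell$. Its unique minimizer is $b=1/x$, and its minimum is $q=e^{(x-1)/a}$. Note that $\nu_\ell=(q-\ell)/a$.

Least squares on $S$ has scaled objective $a\nu+\ell+o(1)$. Theorem 4.3, applied to $y$ and $X_{S^c}$, gives a competitor with scaled objective at most $q+o(1)$. So every limit of the optimal value is at most $\min\{a\nu+\ell,\ q\}$.

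Consider a limit point for $\hat\beta_{k,\lambda}$.

- In case (I), $m=o(k)$, and balance gives $p\ge1$. The limiting value is at least $\Psi(p,b)+\ell b\ge q$, with equality only if $p=1$ and $b=1/x$.
- In case (II), the error vanishes and $\|\hat\beta\|\to1$. The limiting value is at least $a\nu+\ell$.

If $\nu<\nu_\ell$, then $a\nu+\ell<q$, so only (II) is possible and the error tends to $0$. If $\nu>\nu_\ell$, only (I) is possible, and equality must hold there. The squared error then tends to $1+1/x$. ∎
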